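\documentclass[12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\bx}{\bar x}
\newcommand{\la}{\lambda}
\newcommand{\de}{\delta}
\newcommand{\ds}{\displaystyle}
\newcommand{\BP}{\mathrm{BP}}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{Every Threshold Occurs in the Finite\\ Borwein--Preiss Variational Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The extended Borwein--Preiss variational principle of Kruger, Plubtieng, Seangwattana, \emph{J. Math. Anal. Appl.} 435, 1183--1193 (2016), includes a case in which the perturbation has a finite number $N$ of terms. This case is not valid in the stated generality, and we show how far it can be restored when the terms are $p$-th powers of a norm, $p>1$. For each $\nu\in\{4,5,\ldots\}\cup\{+\infty\}$, every Banach space with separable dual that contains $c_0$ has an equivalent Fr\'echet smooth norm for which the principle with $N$ terms holds if and only if $N\ge\nu$. The thresholds $1$, $2$ and $3$ occur in Hilbert spaces. Thus each additional term strictly enlarges the class of smooth spaces covered by the principle. On $c_0$, the norms with a finite threshold cannot be of class $C^2$.
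\end{abstract}

\begin{keyword}
Borwein--Preiss variational principle \sep smooth variational principle \sep finite perturbation \sep Fr\'echet smooth renorming
\end{keyword}
\maketitle

\section{Introduction}

Variational principles, starting with that of Ekeland \cite{Eke74}, trade an approximate minimizer of a function for an exact minimizer of a nearby function. In the \emph{Borwein--Preiss variational principle} \cite{BorPre87}, the nearby function is obtained by adding an infinite series of powers of the norm, so that the perturbation can inherit the smoothness of the space. Li and Shi \cite{LiShi00} found that the weights in this series can be prescribed, and that the power of the norm can be replaced by a ``gauge-type'' function $\rho$. Their result was refined by Kruger, Plubtieng and Seangwattana \cite[Theorem~3]{KPS16}. For $\rho(x,y)=\|x-y\|^p$ and infinitely many positive weights, it gives the following.

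\begin{thm}[Borwein--Preiss principle with prescribed weights]\label{BP}
Let $X$ be a Banach space, $f:X\to\R\cup\{+\infty\}$ be lower semicontinuous and bounded below, and $f(x_0)<+\infty$. For any positive numbers $p,\eta,\de_0,\de_1,\ldots$, there are points $\bx,x_1,x_2,\ldots\in X$ such that
\begin{enumerate}
\item $\|\bx-x_i\|\le\eta$ $(i=1,2,\ldots)$;
\item $f(\bx)+\sum_{i=0}^\infty\de_i\|\bx-x_i\|^p\le f(x_0)$;
\item $\bx$ is the only minimizer of $x\mapsto f(x)+\sum_{i=0}^\infty\de_i\|x-x_i\|^p$.
\end{enumerate}
\end{thm}

Following \cite{LiShi00}, Theorem~3 in \cite{KPS16} also treats the case when only $N$ weights $\de_0,\ldots,\de_{N-1}$ are positive. For every $N\in\N$, it asserts in particular (see \cite[Corollary~5]{KPS16}) that $\bx$ can be chosen to minimize
\begin{equation}\label{fin}
x\mapsto f(x)+\sum_{i=0}^{N-2}\de_i\|x-x_i\|^p+\de_{N-1}\|x-\bx\|^p.
\end{equation}
This cannot be true in general. For $X=\R$, $p=2$ and $N=1$, it would give a critical point of $f(x)=e^x$. We have not seen the problem pointed out, and the assertion reappears in \cite[Theorem~11]{KPSvec} and \cite[Theorem~4.1]{BCK25}. Theorem~\ref{BP} is not affected; see Remark~\ref{gap}. The question is therefore how large $N$ must be, in a given space, for the finite principle to hold.

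Earlier work concerns two extremes. In reflexive spaces with the Kadec--Klee property, a single parabola with a generic centre produces a minimum; Fabian and Revalski \cite{FabRev09} proved that such a principle characterizes these spaces. If only one suitable centre is wanted, Stegall's principle \cite{Ste78} supplies it for coercive functions on any reflexive space. At the other extreme, the norm-attaining functionals on $c_0$ with its usual norm are finitely supported. This classical obstruction, used by Edelstein and Thompson \cite{EdeTho72} for nearest points, rules out all finite sums at once. Fabian, H\'ajek and Vanderwerff \cite{FHV96} established a limitation of a different kind, on the degree of smoothness of the perturbation.

One might expect from this that either one free centre is enough or no finite number is. We show that all the intermediate cases occur, even for smooth norms. Let $p>1$, and call the least admissible $N$ the \emph{threshold} of the space.

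1) If $X$ has separable dual and contains $c_0$, then each of the values $4,5,\ldots,+\infty$ is the threshold of an equivalent Fr\'echet smooth norm on $X$ (Theorem~\ref{main}). The same norm serves for all $p>1$.

2) For these norms, the principle fails below the threshold for a single convex function, whatever the weights and wherever the free centres are placed. From the threshold on, all the conclusions of \cite[Theorem~3]{KPS16} hold.

3) The values $1$, $2$ and $3$ are thresholds of Hilbert spaces. Hence no two of the finite principles are equivalent in the class of separable Fr\'echet smooth spaces (Corollary~\ref{all}).

4) The smoothness in 1) cannot be raised to $C^2$: every equivalent $C^2$ norm on $c_0$ has threshold $+\infty$ (Proposition~\ref{C2}).
\medskip

Section~\ref{S2} is devoted to the main theorem and its proof. In Section~\ref{S3}, we locate the gap in \cite{KPS16} and deal with small thresholds and with smoother norms. Section~\ref{S4} records two questions that we leave open.

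All spaces are real. A norm is \emph{Fr\'echet smooth} if it is Fr\'echet differentiable off the origin. We write $s_+=\max\{s,0\}$ and $\N=\{1,2,\ldots\}$, and empty sums equal zero.

\section{Smooth Norms with a Prescribed Threshold}\label{S2}

We first isolate the property to be studied.

\begin{defn}\label{D}
Let $p>1$ and $N\in\N$. A Banach space $(X,\|\cdot\|)$ has property $\BP_p(N)$ if, for any lower semicontinuous and bounded below function $f:X\to\R\cup\{+\infty\}$, any $x_0$ with $f(x_0)<+\infty$ and any positive numbers $\eta,\de_0,\ldots,\de_{N-1}$, there are points $\bx,x_1,\ldots,x_{N-2}\in X$ such that
\begin{enumerate}
\item $\|\bx-x_i\|\le\eta$ $(1\le i\le N-2)$;
\item $f(\bx)+\de_0\|\bx-x_0\|^p+\sum_{i=1}^{N-2}\de_i\|\bx-x_i\|^p\le f(x_0)$;
\item $\bx$ minimizes the function \eqref{fin} on $X$.
\end{enumerate}
The \emph{threshold} $N_p(X,\|\cdot\|)$ is the least such $N$, or $+\infty$ if there is none.
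\end{defn}

Property $\BP_p(1)$ holds only for $X=\{0\}$, since (iii) fails for $f=\exp\circ\,\xi$ with $0\ne\xi\in X^*$. For $N\ge2$, setting $x_{N-1}:=\bx$ shows that $\BP_p(N)$ implies $\BP_p(N+1)$. So $\BP_p(N)$ holds exactly when $N\ge N_p(X,\|\cdot\|)$.

Property $\BP_p(N)$ is equivalent to the validity of \cite[Theorem~3]{KPS16} for the given $X$ and $N$ and $\rho(x,y)=\|x-y\|^p$. Indeed, the conclusions of that theorem imply (i)--(iii) by \cite[Corollary~5]{KPS16}. For the converse, when $N\ge2$, apply Definition~\ref{D} with a small $\eta$ and with $\de_{N-1}/2$ in place of $\de_{N-1}$, and put $x_i:=\bx$ for $i\ge N-1$. The minimum of \eqref{fin} is then strict, the suprema in conditions (5) and (7) of \cite{KPS16} vanish, and the estimate for $\rho(\bx,x_0)$ follows from (ii).

\begin{thm}\label{main}
Let $X$ be a Banach space with separable dual that contains an isomorphic copy of $c_0$, and let $\nu\in\{4,5,\ldots\}\cup\{+\infty\}$. There exist an equivalent Fr\'echet smooth norm $\|\cdot\|$ on $X$ and a lower semicontinuous convex function $f:X\to[0,+\infty]$ with $f(0)<+\infty$ such that, for all $p>1$ and $N\in\N$,
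\begin{enumerate}
\item if $N\ge\nu$, then $(X,\|\cdot\|)$ has property $\BP_p(N)$;
\item if $N<\nu$ and $x_0=0$, then there are no positive weights $\de_0,\ldots,\de_{N-1}$ and points $\bx,x_1,\ldots,x_{N-2}\in X$ for which $\bx$ minimizes \eqref{fin}.
\end{enumerate}
In particular, $N_p(X,\|\cdot\|)=\nu$ for all $p>1$.
\end{thm}

For $\nu=k+2$, there are $k$ free centres. We single out $k$ infinite blocks of coordinates and arrange that the derivative of the norm at any point is finitely supported on all the blocks but at most one. This gives (ii). The main work is to ensure that $k$ translates of the same norm can nevertheless touch any small smooth function from above, up to a fixed linear term. The proof is preceded by five lemmas.

The first one provides a smooth substitute for the supremum. It is a variant of the implicit function device behind Kuiper's smooth norm on $c_0$; cf. \cite[Chapter~V]{DGZ93}. For a nonempty, at most countable family $\tau=(\tau_i)_{i\in I}$ of reals which is bounded above, set
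$$
\mu(\tau):=\inf\Bigl\{s\in\R \Bigm| \sum_{i\in I}(1+\tau_i-s)_+^2\le1\Bigr\}.
$$

\begin{lem}\label{Lmu}
\begin{enumerate}
\item $\sup\tau\le\mu(\tau)\le\sup\tau+1$. The function $\mu$ is convex, nondecreasing and $1$-Lipschitz in the uniform metric.
\item Given $l\in I$, any entries with $\tau_i\le\tau_l-1$ can be deleted without changing $\mu(\tau)$. If this inequality holds for all $i\ne l$, then $\mu(\tau)=\tau_l$.
\item If $I$ is finite, then $\mu$ is of class $C^1$. Its partial derivatives are nonnegative and add up to $1$, and the $i$-th one vanishes when $\tau_i\le\mu(\tau)-1$.
\end{enumerate}
\end{lem}

\begin{proof}
The sum in the definition exceeds $1$ for $s<\sup\tau$ and vanishes for $s=\sup\tau+1$. It is jointly convex in $(\tau,s)$, nondecreasing in $\tau$, and unchanged when one constant is added to $s$ and all $\tau_i$. This gives (i). In (ii), only values $s\ge\tau_l$ matter, and for these the deleted terms vanish. If $I$ is finite, $\mu(\tau)$ is the unique $s$ at which the sum equals $1$. The implicit function theorem shows that $\mu$ is $C^1$ with
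$\partial_i\mu(\tau)=(1+\tau_i-\mu(\tau))_+/\sum_l(1+\tau_l-\mu(\tau))_+$.
\end{proof}

Let $X$ be as in Theorem~\ref{main} and fix an integer $k\ge2$. By Sobczyk's theorem \cite{Sob41}, the copy of $c_0$ is complemented, so we may write $X=Z\oplus c_0$. Since $Z^*$ is separable, $Z$ has an equivalent Fr\'echet smooth norm $|\cdot|$; see \cite[Chapter~II]{DGZ93}. Let $\mathcal B$ be the unit vector basis of $c_0$, and for $e\in\mathcal B$ let $e^*$ be the coordinate functional, extended by zero on $Z$. Denoting by $x_Z$ the $Z$-component of $x$, we use the auxiliary norm
$$
|x|:=\max\Bigl\{|x_Z|,\ \sup_{e\in\mathcal B}|e^*(x)|\Bigr\},
$$
and write $|\cdot|$ also for its dual. We split $\mathcal B$ into three disjoint families:
$$
a_j\ \ (1\le j\le k),\qquad e_n\ \ (n\in\N),\qquad v_{j,n}\ \ (1\le j\le k,\ n\in\N).
$$

Let $b(x)$ be the value of $\mu$ at the family consisting of $0$, $|x_Z|-3$ and all the numbers $\pm e^*(x)-3$, $e\in\mathcal B$. By Lemma~\ref{Lmu}, the function $b$ is even, convex and $1$-Lipschitz, and
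\begin{equation}\label{b}
b(x)=0\ \text{ if }|x|\le2,\qquad (|x|-3)_+\le b(x)\le|x|\ \text{ for all }x.
\end{equation}
On a neighbourhood of any given $x$, all but finitely many entries are at most $-1$ and can be deleted. The entry $|x_Z|-3$ is among them when $x_Z=0$. Hence $b$ is Fr\'echet differentiable and, for each $x$,
\begin{equation}\label{bfin}
b'(x)e=0\quad\text{for all but finitely many }e\in\mathcal B.
\end{equation}

We need two standard facts \cite[Chapters~1 and~2]{Phe93}. A continuous convex function $Q$ is Fr\'echet differentiable at $y$ if and only if $Q(y+h)+Q(y-h)-2Q(y)=o(|h|)$. If this holds at every $y$, then $Q$ is of class $C^1$.

The next lemma constructs a self-similar convex function. A sequence of indices selects a point of its graph, and determines both the slope there and how closely the graph resembles the tip of a cone. Reaching prescribed derivatives by summing corrections at nested scales is an idea familiar from the construction of bumps with a large range of derivatives by Azagra and Deville \cite{AzaDev01}. Here we have to keep convexity and to bound the remainder from below.

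\begin{lem}\label{LQ}
Let $Y$ be a closed subspace of $X$ containing all $e_n$. Let $\xi_n\in Y^*$, $|\xi_n|\le1$ and $0<t_n\le1/50$ for $n\in\N$. For a sequence $\sigma=(n_1,n_2,\ldots)$ of positive integers, set
$$
u_\sigma:=e_{n_1}+t_{n_1}e_{n_2}+t_{n_1}t_{n_2}e_{n_3}+\cdots,
$$
so that $|u_\sigma|\le2$. There is a convex $C^1$ function $Q:Y\to\R$ such that
\begin{enumerate}
\item $|y|-4\le Q(y)\le|y|$ for all $y$, and $Q(y)=b(y)-1/25$ if $|y|\ge5$;
\item $Q'(u_\sigma)=\sum_{m=1}^\infty50^{-m}(20e_{n_m}^*+\xi_{n_m})$, and hence $|Q'(u_\sigma)|\le1/2$, for all $\sigma$;
\item for all $\sigma$, $h\in Y$ and $m\in\N$,
$$
Q(u_\sigma+h)-Q(u_\sigma)-Q'(u_\sigma)h\ge50^{-m}\bigl(\tfrac12|h|-8t_{n_m}\bigr).
$$
\end{enumerate}
\end{lem}

\begin{proof}
Let $\mathcal C$ be the set of convex functions $Q$ on $Y$ with $|y|-4\le Q(y)\le|y|$ for all $y$. It is nonempty and complete in the uniform metric. Its members are $1$-Lipschitz, because $Q(y+h)-Q(y)\le(Q(y+sh)-Q(y))/s$ for all $s\ge1$. For $Q\in\mathcal C$, define
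\begin{align*}
q_0(y)&:=50b(y)-2,\\
q_n(y)&:=(20e_n^*+\xi_n)(y-e_n)+t_nQ\Bigl(\frac{y-e_n}{t_n}\Bigr)\quad(n\in\N),\\
TQ(y)&:=\tfrac1{50}\,\mu\bigl(q_0(y),q_1(y),\ldots\bigr).
\end{align*}
By \eqref{b} and the bounds on $Q$ and $\xi_n$,
\begin{gather}
50(|y|-3)_+-2\le q_0(y)\le50|y|-2,\label{q0}\\
q_n(y)\le20e_n^*(y)+2|y|-18\le22|y|-18\quad(n\in\N).\label{qn}
\end{gather}
It follows from Lemma~\ref{Lmu}(i) that $TQ\in\mathcal C$ and that $T$ is a contraction. From now on, $Q$ is the fixed point of $T$.

(i) If $|y|\ge5$, then $22|y|-18\le50|y|-153$, so $q_n(y)\le q_0(y)-1$ for all $n\in\N$. By Lemma~\ref{Lmu}(ii), $50Q(y)=q_0(y)$.

Next we check that $Q$ is differentiable. For a Lipschitz convex function $q$ on $Y$, put
$$
\omega(q):=\sup_{y\in Y}\ \limsup_{h\to0}\frac{q(y+h)+q(y-h)-2q(y)}{|h|}\in[0,+\infty).
$$
Then $\omega(q_0)=0$ and $\omega(q_n)=\omega(Q)$ for $n\in\N$. Fix $\bar y\in Y$ and take $l$ such that $e_n^*(\bar y)\le1/5$ for $n>l$. If $|y-\bar y|\le1/5$ and $n>l$, then \eqref{qn} and \eqref{q0} give
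$$
q_n(y)\le2|y|-10\le q_0(y)-2.
$$
Hence $50Q=\mu(q_0,\ldots,q_l)$ near $\bar y$. By Lemma~\ref{Lmu}(iii), and since the $q_n$ are Lipschitz, there are $\pi_n\ge0$ with sum $1$ such that
$$
50\bigl(Q(\bar y+h)-Q(\bar y)\bigr)=\sum_{n=0}^l\pi_n\bigl(q_n(\bar y+h)-q_n(\bar y)\bigr)+o(|h|).
$$
Adding these relations for $h$ and $-h$, we get $50\omega(Q)\le\omega(Q)$. Thus $\omega(Q)=0$, and $Q$ and all $q_n$ are of class $C^1$.

(ii) Write $n=n_1$ and $\sigma'=(n_2,n_3,\ldots)$, so that $u_\sigma=e_n+t_nu_{\sigma'}$. We have
$$
q_n(u_\sigma)\ge-42t_n-4t_n>-1,\qquad q_0(u_\sigma)=-2.
$$
For $i\in\N\setminus\{n\}$, estimate \eqref{qn} gives $q_i(u_\sigma)\le40t_n-14<-2$. So $50Q(u_\sigma)=q_n(u_\sigma)$. Since $50Q\ge q_n$ everywhere, the two functions have the same derivative at $u_\sigma$:
$$
50Q'(u_\sigma)=20e_n^*+\xi_n+Q'(u_{\sigma'}).
$$
Iterating and using $|Q'|\le1$, we obtain the series in (ii). Its norm is at most $21/49$.

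(iii) Denote the left-hand side by $D_\sigma(h)$. By (i) and (ii), for every $\sigma$,
\begin{equation}\label{D0}
D_\sigma(h)\ge(|h|-6)-2-\tfrac12|h|=\tfrac12|h|-8.
\end{equation}
As $50Q$ majorizes $q_n$ and has the same value and derivative at $u_\sigma$, we also have $50D_\sigma(h)\ge t_nD_{\sigma'}(h/t_n)$. Applying this $m$ times and then \eqref{D0}, we get
$D_\sigma(h)\ge50^{-m}(\frac12|h|-8t_{n_1}\cdots t_{n_m})$, which implies (iii).
\end{proof}

We can now define the norm. It uses $k$ copies of $Q$, one for each block $(v_{j,n})_{n\in\N}$, combined so that the terms $20e_{n_m}^*$ cancel.

For $1\le j\le k$, let $P_j$ be the projection of $X$ which replaces by zero the coordinates along $a_j$ and along all $v_{i,n}$ with $i\ne j$. Since $k\ge2$,
\begin{equation}\label{cover}
|x|=\max_j|P_jx|.
\end{equation}
Put $R_1:=P_1$. Let $R_2$ be the coordinate projection onto the closed span of $a_1$ and $(v_{2,n})_{n}$, and for $j\ge3$ let $R_j$ be the coordinate projection onto the closed span of $(v_{j,n})_n$. These projections have norm one, $R_jP_j=R_j$, and $\sum_jR_j$ is the identity. Set $\la_1:=1-k$ and $\la_j:=1$ for $j\ge2$. Then
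\begin{equation}\label{la}
\sum_j\la_j=0,\qquad1\le|\la_j|\le k,\qquad\sum_j|\la_j|\le2k.
\end{equation}

Since $X^*$ is separable, there is a sequence $(\zeta_n,t_n)$ which is dense in
$$
\{\zeta\in X^*\mid|\zeta|\le1\}\times(0,1/50].
$$
Let $Q_j$ be given by Lemma~\ref{LQ} for $Y=P_jX$, these $t_n$, and $\xi_n=\la_j^{-1}\zeta_n\circ R_j|_Y$. The points $u_\sigma$ do not depend on $j$. By Lemma~\ref{LQ}(ii) and \eqref{la},
\begin{equation}\label{cancel}
\sum_{j=1}^k\la_j\,Q_j'(u_\sigma)\circ P_j=\sum_{m=1}^\infty50^{-m}\zeta_{n_m}.
\end{equation}
Define
\begin{align*}
F_j(x)&:=2a_j^*(x)+Q_j(P_jx),\\
F(x)&:=\mu\bigl(F_1(x),F_1(-x),\ldots,F_k(x),F_k(-x)\bigr).
\end{align*}
The function $F$ is even, convex and $C^1$, and $|x|-4\le F(x)\le3|x|+1$ by \eqref{cover}. Put $M:=64k$. The set $\{F\le M\}$ is the closed unit ball of an equivalent norm $\|\cdot\|$, whose unit sphere is $\{F=M\}$. This ball contains $\{|x|\le M/4\}$, so
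\begin{equation}\label{small}
\|x\|\le\frac{|x|}{16k}.
\end{equation}
If $\|x\|=1$, then $F'(x)x\ge F(x)-F(0)>0$. The implicit function theorem, applied to the equation $F(x/s)=M$, shows that $\|\cdot\|$ is Fr\'echet smooth and that its derivative at such an $x$ is a positive multiple of $F'(x)$.

Set $\ell:=2\sum_j\la_ja_j^*$. The next two lemmas give the two properties of this norm that we need.

\begin{lem}\label{Ltouch}
Let $\varphi:X\to\R$ be Fr\'echet differentiable at $0$ and $\frac1{800}$-Lipschitz with respect to $|\cdot|$, and let $\varphi(0)=0$. There are $y_1,\ldots,y_k\in X$ with $\|y_j\|=1$ and $\gamma_1,\ldots,\gamma_k\in[1,128k^2]$ such that
\begin{equation}\label{touch}
\sum_{j=1}^k\gamma_j\bigl(\|r_jy_j+h\|-r_j\bigr)\ge\ell(h)+\varphi(h)
\end{equation}
for all $h\in X$ and all $r_1,\ldots,r_k\in(0,1]$.
\end{lem}

\begin{proof}
Put $\zeta:=\varphi'(0)$. Then $|\zeta|\le1/800$ and $\varphi(h)-\zeta(h)\le|h|/400$ for all $h$. Hence there are $+\infty=\varrho_0>\varrho_1>\varrho_2>\cdots$ tending to $0$ such that, for every $m\in\N$,
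\begin{equation}\label{mod}
\varphi(h)-\zeta(h)\le50^{-m}|h|/8\quad\text{whenever }|h|<\varrho_{m-1}.
\end{equation}
By the density of $(\zeta_n,t_n)$, we can choose $n_1,n_2,\ldots$ successively so that
\begin{equation}\label{digits}
\Bigl|\zeta-\sum_{i=1}^m50^{-i}\zeta_{n_i}\Bigr|\le50^{-m-1},\qquad t_{n_m}\le\frac{\varrho_m}{128k}.
\end{equation}
Indeed, at step $m$ the functional $50^m(\zeta-\sum_{i<m}50^{-i}\zeta_{n_i})$ has norm at most $1$, and it only has to be approximated within $1/50$. Let $\sigma:=(n_1,n_2,\ldots)$ and $u:=u_\sigma$.

Set $w_j:=\alpha_ja_j+u$, where $2\alpha_j:=M-Q_j(u)\in[M-2,M+4]$. Then $P_jw_j=u$ and $F_j(w_j)=M$. Moreover, $F_j(-w_j)\le2$ and $F_i(\pm w_j)\le|w_j|\le M/2+2$ for $i\ne j$. By Lemma~\ref{Lmu}(ii), $F(w_j)=M$, that is, $\|w_j\|=1$. Put
$$
w_j^*:=F_j'(w_j)=2a_j^*+Q_j'(u)\circ P_j,\qquad\beta_j:=w_j^*(w_j)\in[M-3,M+5].
$$
By \eqref{cancel} and \eqref{digits},
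\begin{equation}\label{slope}
\sum_j\la_jw_j^*=\ell+\zeta.
\end{equation}

Fix $m\in\N$. If $\|x\|\le1$, then $F_j(x)\le M=F_j(w_j)$, and Lemma~\ref{LQ}(iii) yields
\begin{equation}\label{ball}
0\ge w_j^*(x-w_j)+50^{-m}\bigl(\tfrac12|P_j(x-w_j)|-8t_{n_m}\bigr).
\end{equation}
Given $h\in X$ and $r_j\in(0,1]$, put $s:=\|r_jw_j+h\|$ and $d:=s-r_j$, and write $r_jw_j+h=sx$ with $\|x\|\le1$. Then $s(x-w_j)=h-dw_j$. Multiplying \eqref{ball} by $s$, we get
$$
\beta_jd\ge w_j^*(h)+50^{-m}\bigl(\tfrac12|P_jh-du|-8st_{n_m}\bigr).
$$
Since $|d|\le\|h\|$, $|u|\le2$, $s\le1+\|h\|$ and $8t_{n_m}\le1$, it follows that
\begin{multline}\label{one}
\beta_j\bigl(\|r_jw_j+h\|-r_j\bigr)\\
\ge w_j^*(h)+50^{-m}\bigl(\tfrac12|P_jh|-2\|h\|-8t_{n_m}\bigr).
\end{multline}

Let $y_j:=(\sgn\la_j)w_j$ and $\gamma_j:=|\la_j|\beta_j\in[1,128k^2]$. Apply \eqref{one} with $(\sgn\la_j)h$ in place of $h$, multiply by $|\la_j|$ and add over $j$. In view of \eqref{slope}, \eqref{cover} and \eqref{la}, the left-hand side of \eqref{touch} is at least
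$$
\ell(h)+\zeta(h)+50^{-m}\bigl(\tfrac12|h|-4k\|h\|-16kt_{n_m}\bigr).
$$
This holds for every $m$. If $h\ne0$, take $m$ with $\varrho_m\le|h|<\varrho_{m-1}$. By \eqref{small} and \eqref{digits}, the last bracket is at least $|h|/2-|h|/4-|h|/8=|h|/8$, and \eqref{touch} follows from \eqref{mod}. For $h=0$, both sides of \eqref{touch} vanish.
\end{proof}

For $x\ne0$, let $J(x)$ be the set of those $j\in\{1,\ldots,k\}$ for which the derivative of $\|\cdot\|$ at $x$ is nonzero on infinitely many of the vectors $v_{j,n}$, $n\in\N$. Put $J(0):=\emptyset$.

\begin{lem}\label{Lsupp}
The set $J(x)$ has at most one element. It is empty if $a_j^*(x)=0$ for all $j$.
\end{lem}

\begin{proof}
We may assume that $F(x)=M$. By Lemma~\ref{Lmu}(iii), $F'(x)$ is a linear combination of those $F_i'(\epsilon x)$, $\epsilon=\pm1$, for which $F_i(\epsilon x)>M-1$. For $i\ne j$, these functionals vanish on all $v_{j,n}$. Thus, if $j\in J(x)$, there is a sign $\epsilon$ such that $F_j(\epsilon x)>M-1$ and $Q_j'(\epsilon P_jx)v_{j,n}\ne0$ for infinitely many $n$.

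The second condition forces $|P_jx|\le5$, by Lemma~\ref{LQ}(i) and \eqref{bfin}. The first one then gives $2|a_j^*(x)|>M-6$, so $|a_j^*(x)|>5$. Consequently, $|P_ix|>5$ for all $i\ne j$, and no such $i$ belongs to $J(x)$.
\end{proof}

The last lemma takes care of conditions (i) and (ii) in Definition~\ref{D}. It holds in any Banach space. We call $g:X\to\R\cup\{+\infty\}$ \emph{admissible} if it is proper, lower semicontinuous and bounded below, and $g(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$.

\begin{lem}\label{Lred}
Let $(X,\|\cdot\|)$ be a Banach space, $p>1$ and $k\in\N$. Suppose that, for any admissible $g$ and any positive $\de_1,\ldots,\de_k,\theta$, there are a $\theta$-Lipschitz function $\psi:X\to\R$, a minimizer $\bx$ of $g+\psi$, and vectors $h_1,\ldots,h_k$ of norm at most $\theta$ such that
\begin{equation}\label{maj}
\sum_{j=1}^k\de_j\bigl(\|h_j+h\|^p-\|h_j\|^p\bigr)\ge\psi(\bx+h)-\psi(\bx)\quad\text{for all }h\in X.
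\end{equation}
Then $X$ has property $\BP_p(k+2)$.
\end{lem}

\begin{proof}
Given the data of Definition~\ref{D}, the function $g:=f+\de_0\|\cdot-x_0\|^p$ is admissible. If $x_0$ minimizes $g$, take all the points equal to $x_0$. Otherwise, fix $y$ with $g(y)<g(x_0)=f(x_0)$, apply the assumption with $\theta\le\min\{1,\eta\}$, and put $x_j:=\bx-h_j$. Condition (i) is clear. By \eqref{maj}, $\bx$ minimizes $g+\sum_{j=1}^k\de_j\|\cdot-x_j\|^p$, which implies (iii).

Finally, $g(\bx)\le g(y)+\theta\|\bx-y\|$. By the growth of $g$, this gives $\|\bx-y\|\le C$ with $C$ independent of $\theta$. The left-hand side of (ii) is therefore at most $g(y)+C\theta+\theta^p\sum_{j=1}^k\de_j$, which is less than $f(x_0)$ for small $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Suppose first that $\nu<+\infty$. Take $k:=\nu-2$ and the norm constructed above.

(i) We verify the assumption of Lemma~\ref{Lred}, using the Deville--Godefroy--Zizler principle \cite[Theorem~I.2.3]{DGZ93}. It states that, on a Banach space with a Fr\'echet smooth norm, any proper lower semicontinuous function which is bounded below attains its minimum after the addition of a suitable Fr\'echet differentiable function with arbitrarily small Lipschitz constant.

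Let $g$ be admissible and $\kappa>0$. Then $\kappa^{-1}g+\ell$ is bounded below. So there is a Fr\'echet differentiable $\psi_0$, which is $\frac1{800}$-Lipschitz with respect to $|\cdot|$, such that $g+\psi$ with $\psi:=\kappa(\ell+\psi_0)$ attains its minimum at some $\bx$. Apply Lemma~\ref{Ltouch} to $\varphi(h):=\psi_0(\bx+h)-\psi_0(\bx)$, and set
$$
r_j:=\Bigl(\frac{\kappa\gamma_j}{p\de_j}\Bigr)^{1/(p-1)},\qquad h_j:=r_jy_j.
$$
Since $\gamma_j\le128k^2$, we can choose $\kappa$ in advance so small that $\psi$ is $\theta$-Lipschitz with respect to $\|\cdot\|$ and $r_j\le\min\{1,\theta\}$. By the convexity of $s\mapsto s^p$,
$$
\de_j\bigl(\|h_j+h\|^p-\|h_j\|^p\bigr)\ge\kappa\gamma_j\bigl(\|r_jy_j+h\|-r_j\bigr).
$$
Adding over $j$ and using \eqref{touch}, we obtain \eqref{maj}. Hence $\BP_p(N)$ holds for $N=k+2=\nu$, and so for all $N\ge\nu$.

(ii) Let $V$ be the closed span of all $v_{j,n}$, and set
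$$
f(x):=\sum_{j=1}^k\sum_{n=1}^\infty2^{-n}\bigl(v_{j,n}^*(x)-1\bigr)^2\quad\text{for }x\in V,
$$
and $f(x):=+\infty$ for $x\notin V$. Suppose that $x_0=0$ and $\bx$ minimizes \eqref{fin}. Then $\bx\in V$. The function $\|\cdot\|^p$ is differentiable everywhere, with zero derivative at the origin. Differentiating \eqref{fin} at $\bx$ along $v_{j,n}$, we get
$$
2^{1-n}\bigl(v_{j,n}^*(\bx)-1\bigr)+\sum_{i=0}^{N-2}\de_i\,(\|\cdot\|^p)'(\bx-x_i)\,v_{j,n}=0.
$$
Since $v_{j,n}^*(\bx)\to0$ as $n\to\infty$, the first term is nonzero for all large $n$. Hence every $j\in\{1,\ldots,k\}$ belongs to one of the sets $J(\bx-x_i)$, $0\le i\le N-2$. By Lemma~\ref{Lsupp}, each of these sets has at most one element, and $J(\bx-x_0)=\emptyset$. Thus $N-2\ge k$, that is, $N\ge\nu$.

If $\nu=+\infty$, take $k=2$, the same $f$, and the norm with unit ball $\{b\le1\}$. As above, this norm is Fr\'echet smooth, and its derivative at a unit vector $x$ is a multiple of $b'(x)$. By \eqref{bfin}, all the corresponding sets $J(x)$ are empty, so the argument for (ii) excludes every finite $N$.
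\end{proof}

\section{Comments and Corollaries}\label{S3}

We begin with the relation to \cite{KPS16} and two by-products of the proof.

\begin{rem}\label{gap}
1. The proof of \cite[Theorem~3]{KPS16} constructs decreasing sets $S_m$, each cut out of the previous one by an inequality. It infers from $x\notin S_m$ that $x$ violates the $m$-th inequality; see \cite[(18)]{KPS16}. This is justified only for the first $m$ with $x\notin S_m$. When $N=+\infty$, that index is all the proof needs. When $\rho$ satisfies the triangle inequality, the violation persists for all later $m$. So Theorem~\ref{BP} and the derivation of Ekeland's principle stand, as does the finite principle for $0<p\le1$.

2. The term $\de_{N-1}\|x-\bx\|^p$ was not used in the proof of Theorem~\ref{main}(i). The theorem therefore remains true if this term is removed from \eqref{fin}. What it counts is the number $N-2$ of free centres.

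3. Let $A$ be the set of norm-attaining functionals for the norm with threshold $k+2$. Taking $\varphi$ linear in Lemma~\ref{Ltouch} and differentiating \eqref{touch} at $h=0$, we see that the sum of $k$ copies of $A$ contains a ball centred at $\ell$. By Lemma~\ref{Lsupp}, every sum of $k-1$ elements of $A$ is finitely supported on one of the blocks. These sums thus form a set of the first category.
\end{rem}

Small thresholds can be handled by standard tools.

\begin{prop}\label{low}
Let $(X,\|\cdot\|)$ be a Banach space and $p>1$.
\begin{enumerate}
\item $X$ has $\BP_p(2)$ if and only if $\dim X<\infty$.
\item $X$ has $\BP_p(3)$ if it is reflexive, or if $X=\R\times Y$ for a Banach space $Y$ and $\|(s,y)\|=|s|+\|y\|$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) If $\dim X<\infty$, let $\bx$ minimize $f+\de_0\|\cdot-x_0\|^p$. Otherwise, take a normalized basic sequence and join its consecutive terms by segments. Divide the $n$-th segment into $m_n$ equal parts, where $m_n(2/m_n)^p\le2^{-n}$. Listed in order, the division points form a bounded sequence $z_0,z_1,\ldots$ of distinct points with $\sum_i\|z_{i+1}-z_i\|^p<\infty$.

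Each $z_i$ has a coordinate at least $1/2$, so the norms $\|z_i\|$ stay away from zero. Each fixed coordinate of $z_i$ is eventually zero. Hence the sequence has no cluster point. Put
$$
g(z_i):=2\sum_{l\ge i}\|z_{l+1}-z_l\|^p,
$$
and $g:=+\infty$ elsewhere. The function $f:=g-\|\cdot-z_0\|^p$ is lower semicontinuous and bounded below. Since $g(z_{i+1})+\|z_{i+1}-z_i\|^p<g(z_i)$ for all $i$, condition (iii) of Definition~\ref{D} fails for $x_0=z_0$ and $\de_0=\de_1=1$.

(ii) We apply Lemma~\ref{Lred} with $k=1$. Let $g$ be admissible and $X$ reflexive. By Stegall's principle \cite{Ste78} (see also \cite[Chapter~5]{Phe93}), there is an arbitrarily small $\psi\in X^*$ such that $g+\psi$ attains its minimum on a given large closed ball. By the growth of $g$, this minimum is global. Let $h_1$ minimize $\de_1\|\cdot\|^p-\psi$. Then \eqref{maj} holds and $\de_1\|h_1\|^{p-1}\le\|\psi\|$.

Now let $X=\R\times Y$ and $\kappa>0$. By the growth of $g$, the minimum in $G(y):=\min_{s\in\R}(g(s,y)+\kappa s)$ is attained, and $G$ is proper, lower semicontinuous and bounded below. Ekeland's principle gives a point $\bar y$ minimizing $G+\kappa\|\cdot-\bar y\|$. So $g+\psi$, where $\psi(s,y):=\kappa(s+\|y-\bar y\|)$, attains its minimum at a point $(\bar s,\bar y)$. Take $h_1:=(r,0)$, where $r>0$ and $p\de_1r^{p-1}=\kappa$. For $h=(s,y)$, we have
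$$
\de_1(\|h_1+h\|^p-r^p)\ge\kappa(|r+s|+\|y\|-r)\ge\kappa(s+\|y\|),
$$
which is \eqref{maj}. It remains to take $\kappa$ small.
\end{proof}

\begin{cor}\label{all}
Let $p>1$.
\begin{enumerate}
\item Every element of $\N\cup\{+\infty\}$ is the threshold of a separable Banach space with a Fr\'echet smooth norm.
\item If a Banach space $X$ has separable dual and contains $c_0$, then the thresholds of its equivalent norms are exactly $3,4,\ldots,+\infty$.
\end{enumerate}
\end{cor}

\begin{proof}
By Proposition~\ref{low} and the observations after Definition~\ref{D}, the spaces $\{0\}$, $\R$ and $\ell_2$ have thresholds $1$, $2$ and $3$. Every infinite-dimensional space has threshold at least $3$. It attains this value when renormed as the $\ell_1$-sum of a line and a closed hyperplane. The other values are given by Theorem~\ref{main}.
\end{proof}

The norms in Theorem~\ref{main} are of class $C^1$ off the origin. For finite $\nu$, this cannot be improved much on $c_0$. We use a theorem of H\'ajek \cite{Haj98}: if a real function on $c_0$ has a locally uniformly continuous Fr\'echet derivative, then every point has a neighbourhood whose image under the derivative is relatively compact in $\ell_1$.

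\begin{prop}\label{C2}
Let $\|\cdot\|$ be an equivalent Fr\'echet smooth norm on $c_0$ whose derivative is locally uniformly continuous off the origin, for instance a $C^2$ norm. Then $N_p(c_0,\|\cdot\|)=+\infty$ for all $p>1$.
\end{prop}

\begin{proof}
Apply H\'ajek's theorem to $\chi(\|\cdot\|)$, where $\chi$ is a $C^\infty$ function which vanishes near $0$ and satisfies $\chi(s)=s$ for $s\ge1/2$. By separability and homogeneity, all derivatives of the norm lie in a countable union of compact sets. The same is then true of their linear span $L$.

Let $W$ be the set of all $\alpha\in\ell_1$ for which there is $\xi\in L$ with $|\alpha(n)|\le|\xi(n)|$ for all large $n$. A bounded subset of $\ell_1$ is relatively compact exactly when its tails are uniformly small. So $W$, too, is covered by countably many compact sets. By Baire's theorem, there is $\alpha\in\ell_1\setminus W$. Put
$$
f(x):=\sum_{n=1}^\infty|\alpha(n)|\,(x(n)-1)^2,\qquad x\in c_0.
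$$
For every $x$, the $n$-th coordinate of $f'(x)$ has modulus at least $|\alpha(n)|$ for all large $n$. Hence $f'(x)\notin L$. On the other hand, if $\bx$ minimized \eqref{fin} for some finite $N$, then $f'(\bx)$ would belong to $L$.
\end{proof}

\section{Remaining Questions}\label{S4}

The norm with threshold $3$ in Corollary~\ref{all}(ii) is not smooth. We have not decided whether $c_0$ has an equivalent Fr\'echet smooth norm with this threshold; it is the only value left open for that space. Our construction needs at least two free centres, since the cancellation in \eqref{cancel} takes place between different translates of the norm.

The copy of $c_0$ enters the proof twice. It makes the smooth suprema locally finite, and it provides the finitely supported derivatives behind the lower bound. It would be interesting to know whether arbitrarily large finite thresholds also occur among spaces that do not contain $c_0$.

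\end{document}
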